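# Dimension-Free Error Bounds for the Marginals of Tau-Leaping in Discrete Denoising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Campbell et al. bounded the total variation error of tau-leaping in a $D$-dimensional discrete denoising model, with a discretization term of order $D^2\tau$ for step size $\tau$. Under their regularity assumptions, we bound the error of every marginal of the generated distribution. When the interactions of the noised data are integrable in time, $N$ steps give error $O(\sqrt{|A|}\,(m+1/N))$ on every set $A$ of coordinates, where $m$ is the network error per coordinate. This bound does not depend on $D$, even logarithmically. It applies to Markov chain data and to Gibbs measures in the Dobrushin regime. We show that the rate $\sqrt{|A|}/N$ is optimal over all time grids, and that dimension independence can fail without a condition on the interactions. For the joint law no such condition is needed, and $D^2\tau$ improves to $\sqrt D\,\tau$ up to a logarithm.

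## 1 Introduction

A discrete denoising model corrupts data with a continuous time Markov chain (CTMC) and generates samples by simulating the time reversal. Campbell et al. [1] introduced this framework. They proposed to simulate the reversal by tau-leaping, which updates all $D$ coordinates from a single network evaluation. Their main theorem needs about $D^2/\varepsilon$ steps for total variation error $\varepsilon$. The best subsequent guarantee that we know for tau-leaping with uniform noise is $\tilde O(D/\varepsilon^2)$ steps [6].

These guarantees concern the joint law, and they say nothing when there are fewer steps than coordinates. That is the regime for which tau-leaping was designed. The joint law can indeed be far from the data in this regime, because small errors in many coordinates add up. One may still ask whether a given patch of an image, or a given group of tokens, has the right distribution. The difficulty is that the sampler does not act on such a group in isolation. At every step the network reads all the other coordinates, together with their errors.

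We answer this question with a bound for an arbitrary set $A$ of coordinates (Theorem 1). If the interactions are integrable in time, one grid of $N$ steps achieves error $O(\sqrt{|A|}(m+1/N))$ for all $A$ and all $D$ (Corollary 1). The network only has to be accurate per coordinate, whereas [1] requires the sum of its errors over all coordinates to be small. Taking $A$ to be the set of all coordinates reduces the step count in [1] to $\tilde O(\sqrt D/\varepsilon)$ (Corollary 2). The noise need not be uniform or reversible. Finally, we verify the hypotheses for two classes of dependent data and prove two lower bounds.

All proofs are in the Appendix.

## 2 Background on Tau-Leaping

Let $\mathcal X=\{1,\dots,S\}$ with $S\ge2$. Let $R$ be an irreducible rate matrix on $\mathcal X$ with stationary law $\pi$, and put $P_t=e^{tR}$. If $t_{\rm mix}$ is the $(1/4)$-mixing time and $\lambda=\log 2/t_{\rm mix}$, then [17, Section 4.5]
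$$\|P_t(a,\cdot)-\pi\|_{\rm TV}\le 2e^{-\lambda t}.\tag{1}$$
The forward process $X_t$ on $\mathcal X^D$ starts from $p_{\rm data}$, and its coordinates evolve independently with rate matrix $R$. Its law at time $t$ is $q_t$.

A *move* $\xi=(i,a)$ sets coordinate $i(\xi)=i$ to the value $a$, turning $x$ into $x^\xi$. It is *admissible at $x$* if $a\ne x_i$ and $R(a,x_i)>0$. Write $\sigma_t(x,\xi)=q_t(x^\xi)/q_t(x)$. The reverse process makes an admissible move at rate
$$r_t(x,\xi)=R(a,x_i)\,\sigma_t(x,\xi),$$
and $r_t(x,\xi)=0$ for all other moves. A network supplies rates $r^\theta_t(x,\xi)\ge0$. With the parameterization in [1], these also vanish on inadmissible moves.

Fix a grid $0=t_0<\dots<t_N=T$, with steps $\tau_k=t_k-t_{k-1}$ and $\tau=\max_k\tau_k$. Throughout, grids have $T\ge1$ and $\tau\le1$. Tau-leaping starts from $Y_N\sim\pi^{\otimes D}$. Given $Y_k=x$, it draws independent Poisson counts $N_\xi$ with means $\tau_kr^\theta_{t_k}(x,\xi)$. It then forms $Y_{k-1}$ by one of the two rules in [1].

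* **Rejection.** If the counts in coordinate $i$ sum to one, the corresponding move is made. Otherwise coordinate $i$ is unchanged.
* **Clamping.** Coordinate $i$ becomes $x_i+\sum_aN_{(i,a)}(a-x_i)$, clamped to $[1,S]$.

With rejection we allow any irreducible $R$. With clamping we require $R$ to be *banded*: for some $W$ and all $a\ne b$, we have $R(a,b)>0$ exactly when $|a-b|\le W$. The uniform, Gaussian and birth/death matrices of [1] are all banded.

We use the assumptions of [1], imposed for all $t\in[0,T]$, all states $x$ and all moves. The third is weaker than the original, whose sum contains further terms.

**Assumption 1.** $p_{\rm data}(x)>0$.

**Assumption 2.** $\sigma_t(x,\xi)\le C_1$.

**Assumption 3.** $\sum_{\xi:\,i(\xi)\ne i(\zeta)}|r_t(x^\zeta,\xi)-r_t(x,\xi)|\le C_2$.

Let $M=\sup_{t,x}\sum_\xi|r^\theta_t(x,\xi)-r_t(x,\xi)|$. Theorem 1 of [1] bounds $\|\mathcal L(Y_0)-p_{\rm data}\|_{\rm TV}$ by
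$$3MT+\Big\{(|R|SDC_1)^2+\tfrac12C_2(M+C_1SD|R|)\Big\}\tau T+2\exp\Big\{-\frac{T\log^22}{t_{\rm mix}\log 4D}\Big\},\tag{2}$$
where $|R|=\max_a|R(a,a)|$.

## 3 Error Bounds for Marginals

### 3.1 Main Bound

For moves $\xi,\zeta$ in different coordinates, define the cross ratio
$$\chi_t(x;\xi,\zeta)=\frac{q_t((x^{\xi})^{\zeta})\,q_t(x)}{q_t(x^\xi)\,q_t(x^\zeta)}.$$
Let $J^{jk}_t(x)$ be the maximum of $|\chi_t(x;\xi,\zeta)-1|$ over moves $\xi$ in coordinate $j$ and $\zeta$ in coordinate $k$, with $J^{jj}_t=0$. The interaction strength and its accumulation over time are
$$\kappa_t=\max_{x,j}\sum_kJ_t^{jk}(x),\qquad K(t)=\min\Big\{t,\int_0^t\kappa_u\,du\Big\}.$$
The network error per coordinate at step $k$ is
$$m_k=\max_{x,i}\sum_{\xi:\,i(\xi)=i}|r^\theta_{t_k}(x,\xi)-r_{t_k}(x,\xi)|.$$
A superscript $A$ denotes restriction to the coordinates in $A$, and $\bar t=\min\{t,1\}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $m_k\le1$ for all $k$. There are constants $C_0,C$, depending only on $R,C_1,C_2$, such that for every nonempty $A\subseteq\{1,\dots,D\}$,*
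$$\|\mathcal L(Y_0^A)-p_{\rm data}^A\|_{\rm TV}\le C\sum_{k=1}^Nw_A(t_k)\left(\frac{m_k\tau_k}{\sqrt{\bar t_k}}+\frac{\tau_k^2}{\bar t_k}\right)+C\,w_A(T)\,e^{-\lambda T},$$
*where*
$$w_A(t)=\min\Big\{\sqrt D,\ \sqrt{|A|}\;e^{C_0K(t)-\lambda t}\Big\}.$$

As in (2), the three contributions come from the network, the discretization and the initialization. The weight $w_A(t)$ bounds the effect on the coordinates in $A$ of an error made in every coordinate at time $t$. Interactions can amplify this effect, and the mixing of $R$ damps it.

### 3.2 Dimension-Free Sampling

**Corollary 1.** *Suppose that Assumptions 1–3 hold for all $t\ge0$, that $\int_0^\infty\kappa_t\,dt\le K_\infty$, and that the network error per coordinate is at most $m\le1$ at all times. For every $N$ there is a grid with at most $N$ steps, depending only on $N$ and $\lambda$, such that for all $A$,*
$$\|\mathcal L(Y_0^A)-p_{\rm data}^A\|_{\rm TV}\le C\sqrt{|A|}\,\Big(m+\frac1N\Big).$$
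*The constant $C$ depends only on $R,C_1,C_2,K_\infty$.*

The constant $K_\infty$ need not be small. There need not be an interaction graph either, since the coordinates that interact may change with the state. Here $M$ can be as large as $Dm$, so (2) can be vacuous for every step size while Corollary 1 remains informative.

### 3.3 The Joint Law

**Corollary 2.** *Under Assumptions 1–3 alone,*
$$\|\mathcal L(Y_0)-p_{\rm data}\|_{\rm TV}\le MT+C\sqrt D\,(T+\log D)\,\tau+C\sqrt D\,e^{-\lambda T},$$
*where $C$ depends only on $R,C_1,C_2$.*

Thus $O(\sqrt D\,\varepsilon^{-1}\log^2(2D/\varepsilon))$ equal steps give error $MT+\varepsilon$.

## 4 Related Work

Chen and Ying [2] analyzed exact simulation by uniformization, whose cost is nearly linear in $D$. For tau-leaping with uniform noise, the KL bounds in [3, 4] are quadratic in $D$. Dmitriev, Huang and Wei [6] obtained $\tilde O(D/\varepsilon)$ steps for KL error $\varepsilon$, and [5] treats masking and random walk noise. The paper [6] also has a linear lower bound. As we understand it, that bound concerns the KL divergence between path measures, whereas Corollary 2 concerns only the output.

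Other samplers adapt to the dual total correlation or related quantities [7, 8, 9]. The dual total correlation is typically of order $D$ even for Markov chain data. The results of [6, 7, 8] allow arbitrary data and measure the network error on average, so their hypotheses are weaker than those of [1] and of this paper. They control the joint law and give no better bound for a marginal.

The phenomenon that marginals can be much more accurate than the joint law was named *delocalization of bias* by Chen, Cheng, Niles-Weed and Weare [10], who studied the unadjusted Langevin algorithm. For that algorithm with step size $h$, Lacker and Zhou [11] proved a marginal KL bound of order $h|A|$ under sparse or weak interactions. This gives order $\sqrt{h|A|}$ in total variation. Our question is modeled on theirs. For lattice systems, [13] bounds the error of splitting schemes on macroscopic observables independently of the system size, and [14] studies tau-leaping for long-range spin systems.

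Several ingredients of our proof are known. Expressing the error through the backward equation goes back to Talay and Tubaro [15]. It is used for tau-leaping in [16] and for discrete diffusion in [18]. Bounds on the $\ell^1$ norm of a semigroup gradient are classical for particle systems [19] and are applied to marginals in [12]. The first estimate in Proposition 7 follows the usual proof of the reverse Poincaré inequality [20]. Martingale properties of the score appear in [5, 6].

Two further steps are needed here. We treat the coordinates inside $A$ in $\ell^2$ and those outside in $\ell^1$, which gives $\sqrt{|A|}$ in place of $|A|$. We also prove a smoothing estimate (Proposition 8) that gives first order in the step size without any regularity of the sampler's own law.

## 5 Examples

### 5.1 Dependent Data with Integrable Interactions

The hypotheses of Corollary 1 can be checked from the data distribution alone.

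**Proposition 1.** *Suppose that one of the following holds.*

*(a) $p_{\rm data}$ is positive, $\sigma_0\le B$, and $\max_j\sum_{k\ne j}\bar J^{jk}\le4\alpha$ for some $\alpha<1$. Here $\bar J^{jk}$ is the maximum of $|\log\chi_0(x;\xi,\zeta)|$ over $x$ and over moves in coordinates $j$ and $k$.*

*(b) $p_{\rm data}$ is the law of a Markov chain of length $D$ whose initial and transition probabilities are all at least $\epsilon>0$.*

*Then Assumptions 1–3 hold for all $t\ge0$, and $\kappa_t\le Ce^{-\lambda t}$. The constants depend only on $R$ and on $(B,\alpha)$ or $\epsilon$.*

Case (a) includes Ising models with bounded fields and couplings satisfying $\max_j\sum_k|\beta_{jk}|\le\alpha$, on any graph.

### 5.2 Lower Bounds

In both examples there are two states, labeled $\pm1$, and $R$ flips the state at rate $1/4$. The sampler uses the exact rates and either update rule. The first example shows that the step count in Corollary 1 is optimal for tau-leaping.

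**Proposition 2.** *Let $p_{\rm data}$ have independent coordinates of mean $1/2$, so that $\kappa_t=0$. There is an absolute constant $c>0$ such that, for every grid with $N$ steps and every $A$,*
$$\|\mathcal L(Y_0^A)-p_{\rm data}^A\|_{\rm TV}\ge c\min\{1,\sqrt{|A|}/N\}.$$

The second shows that Assumptions 1–3 alone do not give dimension-free marginals.

**Proposition 3.** *There are data distributions, one for each $D\ge3$, that satisfy Assumptions 1–3 for all $t\ge0$ with absolute constants and have the following property. For every fixed grid, the total variation error of the first coordinate tends to $1/8$ as $D\to\infty$.*

## 6 Discussion

For data with integrable interactions, the worst-case number of tau-leaping steps needed to make all $n$-coordinate marginals $\varepsilon$-accurate is $\Theta(\sqrt n/\varepsilon)$, for small $\varepsilon$ and in any ambient dimension.

The analysis has limitations. Unlike those in (2), our constants are not explicit. They depend on $S$ and on the smallest nonzero rate, and may be large. As in [1], the network error is measured uniformly over states, and corrector steps are not covered. Irreducibility excludes masking noise.

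# Appendix

Appendix A collects facts about the reverse process. Appendix B.1 proves the gradient estimates, a one-step bound and Theorem 1. The rest of Appendix B proves the corollaries and Propositions 1–3. Unless stated otherwise, $C$ is a constant depending only on $R,C_1,C_2$ that may change from line to line, and all times lie in $[0,T]$.

## A Preliminaries on the Reverse Process

**Gradients.** For $g:\mathcal X^D\to\mathbb R$, put $\partial_\xi g(x)=g(x^\xi)-g(x)$. Let $\nabla_jg(x)$ be the maximum of $|\partial_\xi g(x)|$ over admissible moves in coordinate $j$. For $F\ge0$, let $F^*(x)$ be the maximum of $F$ over $x$ and all $x^\xi$ with $\xi$ admissible at $x$. For a family $g=(g_t)$, set
$$G(t)=\max_x\sum_j\nabla_jg_t(x),\qquad G^*(t)=\max_x\sum_j(\nabla_jg_t)^*(x).$$
In $G^*$, each $j$ may use a different neighbor of $x$.

Let $\operatorname{osc}_jg(x)=\max_{a,b}|g(x^{(j,a)})-g(x^{(j,b)})|$. Irreducibility gives $\operatorname{osc}_jg(x)\le\sum_a\nabla_jg(x^{(j,a)})$. So if, under a law $\nu$, all conditional probabilities of coordinate $j$ given the others are at least $1/C$, then
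$$\nu(\operatorname{osc}_jg)\le C\,\nu(\nabla_jg).\tag{3}$$

**Rates.** On admissible moves, $1/C\le r_t\le C$. For moves in different coordinates, $\sigma_t(x^\zeta,\xi)=\sigma_t(x,\xi)\chi_t(x;\xi,\zeta)$, and the same identity holds for $r_t$. Hence Assumption 3 gives, for every move $\zeta$,
$$\sum_{\xi\text{ admissible at }x,\ i(\xi)\ne i(\zeta)}|\chi_t(x;\xi,\zeta)-1|\le C.\tag{4}$$
Define $I^{jk}_t(x)$ like $J^{jk}_t(x)$, but with both moves required to be admissible at $x$. The matrix $I_t(x)$ is symmetric, and by (4) its row sums are at most $C$. Its operator norms on $\ell^1$ and $\ell^2$ are therefore at most $C$.

The forward equation reads $\partial_t\log q_t(x)=\sum_iR(x_i,x_i)+\sum_\xi r_t(x,\xi)$. Subtracting its values at two states that differ in one coordinate, and using Assumptions 2 and 3, gives
$$|\partial_tr_t(x,\xi)|\le C.\tag{5}$$

**Posteriors.** Write $\mathbb E_{t,y}=\mathbb E[\,\cdot\mid X_t=y]$. For $u\le t$,
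$$\mathbb P(X_u=x\mid X_t=y)=\frac{q_u(x)}{q_t(y)}\prod_lP_{t-u}(x_l,y_l).\tag{6}$$
Let $d(a,b)$ be the directed distance from $a$ to $b$ in the graph of $R$. Then
$$v^{d(a,b)}/C\le P_v(a,b)\le Cv^{d(a,b)}\quad(0<v\le1),\qquad P_v(a,b)\ge1/C\quad(v\ge1).\tag{7}$$

**Harmonic families.** Call $(g_u)$ *harmonic* on $[s,t]$ if $q_ug_u$ solves the forward equation there. Equivalently,
$$\partial_ug_u(x)=\sum_\xi r_u(x,\xi)\,\partial_\xi g_u(x).$$
In that case $g_t(y)=\mathbb E_{t,y}g_s(X_s)$. For two harmonic families, Dynkin's formula for the reverse process gives
$$\mathbb E_{t,y}[(g_sh_s)(X_s)]-(g_th_t)(y)=\int_s^t\mathbb E_{t,y}\sum_\xi r_u(X_u,\xi)\,\partial_\xi g_u(X_u)\,\partial_\xi h_u(X_u)\,du.\tag{8}$$

When a coordinate $j$ is fixed, we write $x=(b,z)$ with $b=x_j$. We let $\mathcal F$ be the forward operator of the remaining coordinates, acting on functions of $z$.

**Proposition 4.** *Fix a coordinate $j$ and a function $f:\mathcal X\to\mathbb R$. If $g$ is harmonic on $[s,t]$, then so is*
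$$(\mathcal Mg)_u(x)=\pi(x_j)\sum_a\sigma_u(x,(j,a))\,g_u(x^{(j,a)})\,(P_{t-u}f)(a).$$

*Proof.* We have $q_u(b,z)(\mathcal Mg)_u(b,z)=\pi(b)U_u(z)$, where $U_u(z)=\sum_a(q_ug_u)(a,z)(P_{t-u}f)(a)$. In $\partial_uU_u$, the contribution of coordinate $j$ cancels the derivative of $P_{t-u}$. Thus $\partial_uU_u=\mathcal FU_u$. Since $\pi R=0$, the product $\pi(b)U_u(z)$ solves the full forward equation. ∎

**Proposition 5.** *Let $0<t-u\le1$ and $F\ge0$. If $y'=y$, or $y'=y^\zeta$ with $\zeta$ admissible at $y$, then*
$$\mathbb E_{t,y'}F(X_u)\le C\min\Big\{\frac{\mathbb E_{t,y}F(X_u)}{t-u},\ \mathbb E_{t,y}F^*(X_u)\Big\}.$$

*Proof.* The case $y'=y$ is trivial, so let $\zeta=(j,b)$. Since $R(b,y_j)>0$, we have $d(a,y_j)\le d(a,b)+1$ for all $a$. The first bound follows from (6), (7) and Assumption 2.

For $a\neq y_j$, let $a^+$ be the vertex after $a$ on a shortest path from $a$ to $y_j$. Put $y_j^+=y_j$. Then $d(a^+,y_j)\le d(a,b)$ for all $a$, so
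$$\mathbb P(X_u=(a,z)\mid X_t=y')\le C\,\mathbb P(X_u=(a^+,z)\mid X_t=y).$$
Also $F(a,z)\le F^*(a^+,z)$, because $a=a^+$ or $R(a,a^+)>0$. The map $a\mapsto a^+$ is at most $S$-to-one, so summing over $(a,z)$ gives the second bound. ∎

## B Proofs

### B.1 Proof of Theorem 1

We first estimate $G$ and $G^*$, and then bound the error of one step in terms of them.

**Proposition 6.** *If $g$ is harmonic on $[s,t]$ and $t-s\le1$, then*
$$\nabla_jg_t(y)\le C\,\mathbb E_{t,y}\nabla_jg_s(X_s)+C\int_s^t\mathbb E_{t,y}\sum_kI_u^{jk}(X_u)\nabla_kg_u(X_u)\,du.\tag{9}$$
*In particular, $G(t)\le CG(s)$.*

*Proof.* Fix $j$ and suppress the time index. For $a\ne b$ with $R(a,b)>0$, put
$$E_{ab}(z)=q(a,z)\big(g(a,z)-g(b,z)\big),\qquad H(b,z)=\sum_{a\ne b:\,R(a,b)>0}|E_{ab}(z)|.$$
By Assumption 2, $H$ and $q\nabla_jg$ agree up to constant factors. Differentiating $(qg)(a,z)-q(a,z)g(b,z)$ gives
$$\begin{aligned}\partial_uE_{ab}(z)={}&\mathcal FE_{ab}(z)+q(a,z)\sum_{i(\xi)\ne j}\big[r((a,z),\xi)-r((b,z),\xi)\big]\partial_\xi g(b,z)\\&+\sum_{a'}R(a',a)\,q(a',z)\big(g(a',z)-g(b,z)\big)-q(a,z)\sum_{i(\xi)=j}r((b,z),\xi)\,\partial_\xi g(b,z).\end{aligned}$$
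The second term is at most $C\,(q\sum_kI^{jk}\nabla_kg)(b,z)$ in absolute value. If $R(a',a)\ne0$, then
$$|g(a',z)-g(b,z)|\le\nabla_jg(a,z)+\nabla_jg(b,z).$$
So the last two terms are at most $C(H(a,z)+H(b,z))$ in absolute value.

The operator $\mathcal F$ has nonnegative off-diagonal entries. Therefore, for almost every $u$,
$$\partial_uH(b,z)\le\mathcal FH(b,\cdot)(z)+\sum_aH(a,z)Q(a,b)+C\Big(q\sum_kI^{jk}\nabla_kg\Big)(b,z),$$
where $Q(a,b)=C\,\mathbf 1\{a=b\text{ or }R(a,b)>0\}$. The linear part of this system has the nonnegative propagator $e^{vQ}\otimes P_v^{\otimes(D-1)}$. For $v\le1$, the power series and (7) give $e^{vQ}(a,b)\le Cv^{d(a,b)}\le CP_v(a,b)$. The propagator is thus at most $CP_v^{\otimes D}$ entrywise.

Apply Duhamel's formula, divide by $q_t(y)$ and use (6). This gives (9). Summing over $j$ and applying Grönwall's inequality gives $G(t)\le CG(s)$. ∎

**Proposition 7.** *Let $\varphi:\mathcal X^D\to[0,1]$ and $g_t(y)=\mathbb E_{t,y}\varphi(X_0)$. For $t>0$ and all $y$,*
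$$\Big(\sum_j(\nabla_jg_t(y))^2\Big)^{1/2}\le\frac C{\sqrt{\bar t}},\qquad\Big(\sum_j\big((\nabla_jg_t)^*(y)\big)^2\Big)^{1/2}\le\frac C{\bar t}.$$

*Proof.* The family $g$ is harmonic. Put $\ell(u)=\mathbb E_{t,y}\|\nabla g_u(X_u)\|_2$. By (8) with $h=g$, and the lower bound on admissible rates, $\int_0^t\ell(u)^2du\le C$. Taking $\ell^2$ norms in (9) gives
$$\ell(t)\le C\ell(s)+C\int_{t-\bar t}^t\ell(u)\,du\qquad\text{for }s\in[t-\bar t,t].$$
Averaging over $s$ and applying Cauchy–Schwarz proves the first bound.

For the second, apply (9) with $s=t-\bar t/2$ at each point $y'$ in the definition of $(\nabla_jg_t)^*(y)$. By Jensen's inequality and Proposition 5,
$$\mathbb E_{t,y'}F(X_u)\le C(t-u)^{-1/2}\big(\mathbb E_{t,y}F(X_u)^2\big)^{1/2}.$$
The right side does not depend on $y'$. Minkowski's inequality therefore bounds the second quantity by
$$C(t-s)^{-1/2}\max_x\|\nabla g_s(x)\|_2+C\int_s^t(t-u)^{-1/2}\max_x\|\nabla g_u(x)\|_2\,du.$$
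Since $s\ge\bar t/2$, the first bound shows that this is at most $C/\bar t$. ∎

In $\ell^1$, the same argument leads to the divergent integral $\int(t-u)^{-1}du$. We remove the divergence by using the fact that the interactions are themselves gradients of harmonic families. Put
$$\Theta(u)=\max_{x,k}\sum_j(I_u^{jk})^*(x).$$
Apply (9) at the neighbors of $y$, and use the better of the two bounds in Proposition 5 at each time $u$. For any set $B$ of coordinates and $0<t-s\le1$, this gives
$$\sum_{j\in B}(\nabla_jg_t)^*(y)\le\frac C{t-s}\max_x\sum_{j\in B}\nabla_jg_s(x)+C\int_s^t\min\Big\{\frac{G(u)}{t-u},\ \Theta(u)G^*(u)\Big\}du.\tag{10}$$

**Proposition 8.** *If $0<\delta\le\bar t$ and $g$ is harmonic on $[t-\delta,t]$, then $G^*(t)\le C\,G(t-\delta)/\delta$. Moreover, $\Theta(t)\le C/\bar t$.*

*Proof.* For $\delta\in(0,1]$, let $\Phi(\delta)$ be the least number in $[1,\infty)$ such that $G^*(t)\le\Phi(\delta)G(t-\delta)$ for all $t\in[\delta,T]$ and all $g$ harmonic on $[t-\delta,t]$. Since $G^*\le SD\,G$, Proposition 6 gives $\Phi(\delta)\le CSD$. Hence $\Phi_*=\sup_\delta\delta\Phi(\delta)$ is finite, and it is at least one. We show that it is bounded independently of $D$.

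Fix a time $u$ and a coordinate $k$. Let $h^b$ be the family obtained from Proposition 4 with terminal time $u$, coordinate $k$, $g\equiv1$ and $f=\mathbf 1_b$. By (4) and Assumption 2, $\sum_j\nabla_jh^b\le C$ at all states and all times in $[0,u]$. At the terminal time, $h^b_u(x)=\pi(x_k)\sigma_u(x,(k,b))$, so $I^{jk}_u\le C\sum_b\nabla_jh_u^b$. The definition of $\Phi$ now gives
$$\Theta(u)\le C\Phi(\delta)\qquad\text{whenever }\delta\le\bar u.\tag{11}$$

Let $g$ be harmonic on $[t-\delta,t]$, and let $u\in[t-\delta/2,t]$. By Proposition 6 and (11),
$$G(u)\le CG(t-\delta),\qquad G^*(u)\le C\Phi(\delta/2)G(t-\delta),\qquad\Theta(u)\le C\Phi(\delta/2).$$
Insert these bounds in (10), with $s=t-\delta/2$ and $B$ the set of all coordinates. We obtain
$$\Phi(\delta)\le\frac C\delta+C\int_0^1\min\{v^{-1},\Phi(\delta/2)^2\}\,dv=\frac C\delta+C\big(1+2\log\Phi(\delta/2)\big).$$
Multiply by $\delta$ and use $\Phi(\delta/2)\le2\Phi_*/\delta$. This yields $\Phi_*\le C+C\log\Phi_*$, and so $\Phi_*\le C$. The bound on $\Theta$ follows from (11). ∎

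The next estimate handles long times.

**Proposition 9.** *If $g$ is harmonic on $[1,T]$, then for $t\in[1,T]$,*
$$G(t)\le C\,G(1)\exp\Big(C\int_1^t\kappa_u\,du-\lambda t\Big).$$

*Proof.* Let $t\ge2$, and fix $y$, $j$ and $b\ne y_j$. Use Proposition 4 with $f=\mathbf 1_b/\pi(b)-\mathbf 1_{y_j}/\pi(y_j)$. Put $f_u=P_{t-u}f$. Then $\pi(f_u)=0$, and $\|f_u\|_\infty\le Ce^{-\lambda(t-u)}$ by (1). Let $h=\mathcal M1$ and
$$V_u(x)=(\mathcal Mg)_u(x)-g_u(x)h_u(x)=\pi(x_j)\sum_a\sigma_u(x,(j,a))\,\partial_{(j,a)}g_u(x)\,f_u(a).$$
We have $|\partial_{(j,b)}g_t(y)|\le C|V_t(y)|$ and $|V_1|\le C\|f_1\|_\infty\operatorname{osc}_jg_1$. Since $\mathcal Mg$ is harmonic, (8) gives
$$V_t(y)=\mathbb E_{t,y}V_1(X_1)+\int_1^t\mathbb E_{t,y}\sum_\xi r_u(X_u,\xi)\,\partial_\xi g_u(X_u)\,\partial_\xi h_u(X_u)\,du.$$
Because $t-1\ge1$, (6) and (7) show that (3) applies to the law of $X_1$ given $X_t=y$. The first term is therefore at most $Ce^{-\lambda t}\,\mathbb E_{t,y}\nabla_jg_1(X_1)$ in absolute value.

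For $k\ne j$, the definition of $h$ gives $\nabla_kh_u\le C\|f_u\|_\infty J^{jk}_u$. For $k=j$, write
$$h_u(a',z)=\frac{\pi(a')}{q_u(a'\mid z)}\sum_aq_u(a\mid z)f_u(a).$$
The conditional law $q_u(\cdot\mid z)$ equals $\nu P_u$, where $\nu$ is the law of $X_0^j$ given that the other coordinates of $X_u$ equal $z$. By (1) and $\pi(f_u)=0$, we get $|h_u|\le Ce^{-\lambda u}\|f_u\|_\infty$. The same bound then holds for $\nabla_jh_u$.

These estimates are uniform in $b$. Summing over $j$ gives
$$e^{\lambda t}G(t)\le CG(1)+C\int_1^t(\kappa_u+e^{-\lambda u})\,e^{\lambda u}G(u)\,du.$$
For $t\in[1,2]$ this inequality holds by Proposition 6. Grönwall's inequality finishes the proof. ∎

**Proposition 10.** *Let $\varphi:\mathcal X^D\to[0,1]$ depend only on the coordinates in $A$. Put $n=|A|$ and $g_t(y)=\mathbb E_{t,y}\varphi(X_0)$. For a suitable $C_0$ in the definition of $w_A$, and all $t>0$,*
$$G(t)\le Cw_A(t)\,\bar t^{\,-1/2},\qquad G^*(t)\le Cw_A(t)\Big(\min\{\sqrt n,\bar t^{\,-1}\}+\bar t^{\,-5/8}\Big).$$

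*Proof.* First let $t\le1$, so that $w_A(t)\ge e^{-\lambda}\sqrt n$. By Proposition 7 and Cauchy–Schwarz, the coordinates in $A$ contribute at most $C\sqrt{n/t}$ to $G(t)$. They contribute at most $\min\{n,C\sqrt n/t\}$ to $G^*(t)$.

Let $G_{\rm out}(t)=\max_x\sum_{j\notin A}\nabla_jg_t(x)$. For $j\notin A$ we have $\nabla_jg_0=0$. So (9) with $s=0$ gives
$$G_{\rm out}(t)\le C\int_0^t\big(\sqrt{n/u}+G_{\rm out}(u)\big)du.$$
By Grönwall's inequality, $G_{\rm out}(t)\le C\sqrt{nt}$. Hence $G(t)\le C\sqrt{n/t}$.

For $u\le1$, Proposition 8 with $\delta=u/2$ now gives $\Theta(u)G^*(u)\le C\sqrt n\,u^{-5/2}$. Apply (10) with $B=A^c$ and $s=0$. The coordinates outside $A$ contribute to $G^*(t)$ at most
$$C\sqrt n\int_0^tu^{-1/2}\min\{(t-u)^{-1},u^{-2}\}\,du\le C\sqrt n\int_0^tu^{-3/4}(t-u)^{-7/8}du\le C\sqrt n\,t^{-5/8}.$$
This proves both claims for $t\le1$.

For $t\ge1$ there are three bounds on $G(t)$.

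* Proposition 7 gives $G(t)\le C\sqrt D$.
* Iterating Proposition 6 gives $G(t)\le C\sqrt n\,e^{Ct}$.
* Proposition 9 gives $G(t)\le C\sqrt n\exp(C\int_0^t\kappa_udu-\lambda t)$.

For large enough $C_0$, together they give $G(t)\le Cw_A(t)$. Since $K$ is nondecreasing,
$$w_A(u)\le e^\lambda w_A(t)\qquad\text{for }0\le t-u\le1.\tag{12}$$
Finally, Proposition 8 gives $G^*(t)\le CG(t-1/2)\le Cw_A(t)$ for $t\ge1$. ∎

**Proposition 11.** *If $g$ is harmonic on $[t_{k-1},t_k]$ and $m_k\le1$, then for every $x$,*
$$\big|\mathbb E[g_{t_{k-1}}(Y_{k-1})\mid Y_k=x]-g_{t_k}(x)\big|\le C\int_{t_{k-1}}^{t_k}\big(m_kG(u)+\tau_kG^*(u)\big)\,du.$$

*Proof.* Write $t=t_k$ and $h=\tau_k$. We realize the step as a path $(Z_v)_{0\le v\le h}$ starting at $x$. The path is driven by independent Poisson clocks, one of rate $\rho_\xi$ for each move $\xi$ admissible at $x$. Let $\rho_i$ be the total rate in coordinate $i$.

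For clamping, take $\rho_\xi=r^\theta_t(x,\xi)$, and let $Z_v$ be the result of applying the rule to the rings up to time $v$. Call every ring *active*. Since $R$ is banded and clamping is 1-Lipschitz, adding a ring changes $Z_v$ by at most one admissible move.

For rejection, call only the first ring in each coordinate *active*, and let it make its move. Put $\gamma_i=\sum_{i(\xi)=i}r^\theta_t(x,\xi)$. In coordinate $i$, take $\rho_\xi$ proportional to $r^\theta_t(x,\xi)$, normalized so that $1-e^{-h\rho_i}=h\gamma_ie^{-h\gamma_i}$. Then $Z_h$ has the law of the rejection step, and $|\rho_i-\gamma_i|\le Ch$.

In both cases $Z$ makes only admissible moves, with intensities $\Lambda_v(\xi)\le C$. Until its coordinate has rung, the move $\xi$ has intensity $\rho_\xi$, and $|\rho_\xi-r_t(x,\xi)|\le m_k+Ch$. Dynkin's formula gives
$$\mathbb Eg_{t-h}(Z_h)-g_t(x)=\int_0^h\mathbb E\sum_\xi\big(\Lambda_v(\xi)-r_{t-v}(Z_v,\xi)\big)\partial_\xi g_{t-v}(Z_v)\,dv.\tag{13}$$

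Put $\tilde I^{ij}=I_t^{ij}+\mathbf 1\{i=j\}$ and
$$\Omega_i(v)=\sum_{(u,j)}\tilde I^{ij}(Z_{u-}),$$
where the sum is over active rings, with time $u\le v$ and coordinate $j$. We claim that
$$\sum_{i(\xi)=i}|\Lambda_v(\xi)-r_{t-v}(Z_v,\xi)|\le C\big(m_k+h+\Omega_i(v)\big).\tag{14}$$
If coordinate $i$ has rung, then $\Omega_i(v)\ge1$ and the left side is at most $C$. Otherwise, use (5) to replace $r_{t-v}$ by $r_t$, and telescope $r_t(Z_v,\xi)-r_t(x,\xi)$ over the jumps of the other coordinates. A jump of coordinate $j$ at time $u$ contributes at most $CI^{ij}_t(Z_{u-})$. This proves (14).

Next we show that, for every $F\ge0$,
$$\mathbb E[\Omega_i(v)F(Z_v)]\le C\int_0^v\mathbb E\Big[\sum_j\tilde I^{ij}(Z_u)\,F^*(Z_v)\Big]du\le Ch\,\mathbb EF^*(Z_v).\tag{15}$$
The second inequality is the row sum bound for $I_t$. We prove the first for each rule.

For clamping we use the Mecke formula [21, Theorem 4.1]. It states that a Poisson process $\eta$ with intensity $\mu$ satisfies $\mathbb E\sum_{p\in\eta}\Psi(p,\eta)=\int\mathbb E\Psi(p,\eta+\delta_p)\,\mu(dp)$ for all measurable $\Psi\ge0$. A ring added at time $u$ leaves $Z_{u-}$ unchanged, and turns $F(Z_v)$ into a value at most $F^*(Z_v)$. Since $\rho_j\le C$, the inequality follows.

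For rejection, let $Z'$ be $Z$ with coordinate $j$ held at $x_j$. The contribution of coordinate $j$ to the left side of (15) is
$$\sum_{i(\zeta)=j}\rho_\zeta\int_0^ve^{-\rho_ju}\,\mathbb E\big[\tilde I^{ij}(Z'_u)F((Z'_v)^\zeta)\big]du\le C\int_0^v\mathbb E\big[\tilde I^{ij}(Z'_u)F^*(Z'_v)\big]du.$$
The event that coordinate $j$ never rings is independent of $Z'$ and has probability at least $1/C$. On this event $Z=Z'$. So we may replace $Z'$ by $Z$ on the right at the cost of a constant factor. Summing over $j$ proves (15).

Insert (14) in (13), apply (15) with $F=\nabla_ig_{t-v}$, and sum over $i$. Since $G\le G^*$, the result follows. ∎

*Proof of Theorem 1.* Let $\varphi$, $g$ and $n$ be as in Proposition 10. It suffices to bound $|\mathbb E\varphi(Y_0)-p_{\rm data}(\varphi)|$. Note that $p_{\rm data}(\varphi)=q_T(g_T)$.

We begin with the initialization. The law $q_T$ is a mixture of the product laws $\bigotimes_jP_T(x_j,\cdot)$. For $\beta\in[0,1]$, put $\nu_\beta=\bigotimes_j((1-\beta)\pi+\beta P_T(x_j,\cdot))$. By (1), (7) and (3),
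$$\Big|\frac d{d\beta}\nu_\beta(g_T)\Big|\le2e^{-\lambda T}\sum_j\nu_\beta(\operatorname{osc}_jg_T)\le Ce^{-\lambda T}G(T).$$
Thus $|\pi^{\otimes D}(g_T)-q_T(g_T)|\le Ce^{-\lambda T}G(T)$. Telescoping $\mathbb Eg_{t_k}(Y_k)$ over $k$ and using Proposition 11 gives
$$|\mathbb E\varphi(Y_0)-p_{\rm data}(\varphi)|\le C\sum_k\int_{t_{k-1}}^{t_k}\big(m_kG(u)+\tau_kG^*(u)\big)du+Ce^{-\lambda T}G(T).\tag{16}$$

Insert Proposition 10, and use (12) to replace $w_A(u)$ by $w_A(t_k)$. For $p\in\{1/2,5/8\}$, the function $\bar u^{-p}$ is nonincreasing. Its average over $[t_{k-1},t_k]$ is therefore at most its average over $[0,t_k]$, which is at most $C\bar t_k^{\,-p}$. This deals with the power terms. It remains to show that
$$\int_{t_{k-1}}^{t_k}\min\{\sqrt n,\bar u^{-1}\}\,du\le\frac{2\tau_k}{\bar t_k},$$
unless the theorem holds trivially.

The inequality is clear if $t_{k-1}\ge t_k/2$. Otherwise $\tau_k>t_k/2$, and so $t_k<2$. If $\sqrt n\,\tau_k\le1$, the integral is at most $1\le2\tau_k/\bar t_k$. If $\sqrt n\,\tau_k>1$, then $w_A(t_k)\tau_k^2/\bar t_k\ge e^{-2\lambda}/2$. In that case the theorem holds for large $C$, because total variation is at most one. ∎

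### B.2 Proof of Corollary 1

We have $w_A(t)\le C\sqrt{|A|}e^{-\lambda t}$, where $C$ now also depends on $K_\infty$. For an integer $L\ge1$, take $T=\lceil1+\lambda^{-1}\log L\rceil$. On $[0,1]$ use the points $t_k=(k/L)^2$. For $1\le l<T$, divide $[l,l+1]$ into $\lceil Le^{-\lambda l/2}\rceil$ equal steps. The number of steps is at most $C_\lambda L$, where $C_\lambda$ depends only on $\lambda$.

On $[0,1]$ we have $\tau_k^2/t_k\le4/L^2$. On $[l,l+1]$ we have $\sum\tau_k^2\le e^{\lambda l/2}/L$. Therefore
$$\sum_ke^{-\lambda t_k}\frac{\tau_k^2}{\bar t_k}\le\frac CL,\qquad\sum_ke^{-\lambda t_k}\frac{\tau_k}{\sqrt{\bar t_k}}\le\int_0^\infty\frac{e^{-\lambda t}}{\sqrt{\bar t}}\,dt\le C,\qquad e^{-\lambda T}\le\frac1L.$$
Apply Theorem 1 with $L=\lfloor N/C_\lambda\rfloor$. If $N<C_\lambda$, the claim is trivial for large $C$. ∎

### B.3 Proof of Corollary 2

Couple the sampler with one that uses the exact rates. From a common state, the Poisson counts at step $k$ can be coupled to agree except with probability at most $M\tau_k$. The two outputs therefore differ with probability at most $MT$.

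For the exact-rate sampler, apply (16) with $m_k=0$ and an arbitrary $\varphi:\mathcal X^D\to[0,1]$. Proposition 7 gives $G(T)\le C\sqrt D$ and $G^*(u)\le\min\{D,C\sqrt D/\bar u\}$. Hence $\int_0^TG^*(u)\,du\le C\sqrt D\,(T+\log D)$, and the claim follows. ∎

### B.4 Proof of Proposition 1

Here constants depend on the parameters listed in the proposition. By continuity it suffices to treat $t>0$. Let $\nu_j(y)$ be the law of $X_0^j$ given that $X_t^l=y_l$ for all $l\ne j$. It is the $j$th marginal of $p_{\rm data}$ reweighted by the positive single-site fields $P_t(\cdot,y_l)$, $l\ne j$. We claim that, for every move $\zeta$ in a coordinate $k\ne j$,
$$\|\nu_j(y)-\nu_j(y^\zeta)\|_{\rm TV}\le\Gamma_{jk},\qquad\text{where }\max_j\sum_k\Gamma_{jk}\le C.\tag{17}$$
Such a move changes only the field at $k$.

In case (a) we use Dobrushin's comparison theorem [22, Theorem 8.20], in the following form. Suppose that, under a positive law, changing site $k$ alters the conditional law of site $j$ by at most $U_{jk}$ in total variation, where $U$ has zero diagonal and row sums at most $\alpha<1$. Suppose that a second positive law has the same single-site conditionals except at site $k$. Then their $j$th marginals differ by at most $\sum_{l\ge0}(U^l)_{jk}$.

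Tilting a law by $e^\psi$ moves it by at most $(\max\psi-\min\psi)/4$ in total variation. Indeed, along the tilt, the derivative of the probability of an event is the covariance of its indicator with $\psi$. Fields do not change cross ratios, so we may take $U_{jk}=\bar J^{jk}/4$. This proves (17) with row sums at most $1/(1-\alpha)$.

In case (b), the reweighted law is a Markov chain in both directions from site $k$, and these transition kernels do not depend on the field at $k$. Each kernel has the form $Q(a,b)f(b)/\sum_{b'}Q(a,b')f(b')$, with $f>0$ and $\epsilon\le Q\le1$. It therefore dominates $\epsilon f(b)/\sum_{b'}f(b')$, and contracts total variation by a factor $1-\epsilon$. So (17) holds with $\Gamma_{jk}=(1-\epsilon)^{|j-k|}$.

In both cases the single-site conditionals of $p_{\rm data}$ are at least $1/C$. The law $\nu_j(y)$ is a mixture of them, so $\nu_j(y)\ge\pi/C$. Under $q_t$, the conditional law of coordinate $j$ is $\nu_j(y)P_t\ge\pi/C$, which gives Assumption 2. By (1) and (17), the move $\zeta$ changes this conditional law by at most $Ce^{-\lambda t}\Gamma_{jk}$. Hence $J^{jk}_t\le Ce^{-\lambda t}\Gamma_{jk}$ and $\kappa_t\le Ce^{-\lambda t}$. The sum in Assumption 3 is at most $C\kappa_t$. ∎

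### B.5 Proof of Proposition 2

Under $q_t$ each coordinate has mean $\mu_t=\frac12e^{-t/2}$. The reverse rates out of $\pm1$ are
$$r_\pm=\frac14\,\frac{1\mp\mu_t}{1\pm\mu_t},\qquad r_+\le r_-,\qquad r_++r_-\le\frac56.$$
A step of length $h$ flips a coordinate of rate $r$ with probability $hr\,\psi(hr)$. Here $\psi(z)=e^{-z}$ for rejection and $\psi(z)=(1-e^{-z})/z$ for clamping. Both functions are decreasing, with values in $(0,1]$.

The coordinates of $Y_k$ are independent and identically distributed. Their mean evolves by the affine map
$$a\mapsto a+(1-a)\,hr_-\psi(hr_-)-(1+a)\,hr_+\psi(hr_+).$$
For $h\le1$, its slope is at least $1-5h/6\ge e^{-2h}$. At $a=\mu_t$ its increment is
$$\tfrac h4\big[(1+\mu_t)\psi(hr_-)-(1-\mu_t)\psi(hr_+)\big]\le h\mu_t/2.$$
The true increment is $\mu_{t-h}-\mu_t\ge h\mu_t/2+h^2\mu_t/8$. So the deficit $\Delta_k=\mu_{t_k}-\mathbb EY_k^1$ satisfies $\Delta_N>0$ and, inductively,
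$$\Delta_{k-1}\ge e^{-2\tau_k}\Delta_k+\mu_{t_k}\tau_k^2/8.$$
The steps with $t_{k-1}<1$ have $t_k\le2$ and total length at least one. Cauchy–Schwarz then gives $\Delta_0\ge e^{-3}/(16N)$.

Let $n=|A|$. The number of $+1$ entries in $A$ is $\mathrm{Bin}(n,3/4)$ under the data and $\mathrm{Bin}(n,3/4-\Delta_0/2)$ under the sampler. Put $l=\lfloor3(n-1)/4\rfloor$. The function $p\mapsto\mathbb P(\mathrm{Bin}(n,p)>l)$ is increasing, with derivative $n\,\mathbb P(\mathrm{Bin}(n-1,p)=l)$. By Stirling's formula, this derivative is at least an absolute constant times $\sqrt n$ for $p\in[\frac34-\frac1{4\sqrt n},\frac34]$. Integrating gives the claim. ∎

### B.6 Proof of Proposition 3

Draw $\vartheta$ uniformly from $[0,1/2]$, and then draw independent coordinates of mean $\vartheta$. With $\alpha=e^{-t/2}$,
$$q_t(x)=2\int_0^{1/2}\prod_l\frac{1+\alpha\vartheta x_l}2\,d\vartheta.$$
Assumptions 1 and 2 hold with $C_1=3$.

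Fix $j\ne k$ and the values of the other coordinates. Let $\langle\cdot\rangle$ denote expectation under the density on $[0,1/2]$ proportional to $\prod_{l\ne j,k}(1+\alpha\vartheta x_l)$. As a function of $(x_j,x_k)=(a,b)$, the law $q_t$ is proportional to
$$Q_{ab}=\langle(1+\alpha\vartheta a)(1+\alpha\vartheta b)\rangle\ge\tfrac14.$$
Expanding gives $Q_{++}Q_{--}-Q_{+-}Q_{-+}=4\alpha^2\operatorname{Var}(\vartheta)$. Thus $J^{jk}_t\le64\alpha^2\operatorname{Var}(\vartheta)$.

By the Brascamp–Lieb inequality [23], a density $e^{-V}$ on an interval with $V''\ge\gamma>0$ has variance at most $1/\gamma$. Here we may take $\gamma=\frac49\alpha^2(D-2)$. So $J_t^{jk}\le144/(D-2)$, and Assumption 3 holds with an absolute constant.

Now fix a grid and let $D\to\infty$. Suppose that the empirical mean of $x$ tends to zero. Then $D^{-1}\sum_l\log(1+\alpha\vartheta x_l)$ converges uniformly in $\vartheta$ to $\frac12\log(1-\alpha^2\vartheta^2)$. This limit has its unique maximum at $\vartheta=0$, so the posterior of $\vartheta$ given $X_t=x$ concentrates at zero. It follows that
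$$\sigma_t(x,(i,-x_i))=\mathbb E\Big[\frac{1-\alpha\vartheta x_i}{1+\alpha\vartheta x_i}\,\Big|\,X_t=x\Big]\to1$$
uniformly in $i$. All flip probabilities in a step from $x$ therefore converge to a common value. The flips are conditionally independent, so the empirical mean after the step also tends to zero in probability.

The empirical mean of $Y_N$ tends to zero in probability. By induction over the steps, so does that of $Y_0$. Exchangeability gives $\mathbb EY_0^1\to0$, whereas $\mathbb EX_0^1=1/4$. The total variation error of the first coordinate therefore tends to $1/8$. ∎
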